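\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Spurious Valleys of the Neural Stream Function Loss\\
for Planar Electrical Impedance Tomography}
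\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electrical impedance tomography (EIT) is usually solved by minimizing a
nonconvex misfit. For the neural stream function method in the plane, Li
proved error estimates for global minimizers of the training loss. We show
that these estimates do not extend to local minimizers, however large the
networks are. Fix any conductivity bounds $0<c_1<c_2$, any number of
experiments, and any admissible Lipschitz conductivity that lies strictly
between the bounds at some boundary point. For Baire generic voltages in
$H^{3/2}$ and exact data, the current misfit has infinitely many spurious
valleys in the set of all conductivities obeying the bounds. The levels of
these valleys tend to zero, but the ratios of their rims to their floors tend
to infinity, and they keep a fixed uniform distance from every conductivity
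that fits the data. Each sufficiently deep valley contains the conductivity
of a local minimizer of the neural loss once the networks are large enough.
The exponent $3/2$ is sharp for one experiment on a homogeneous disc. The
construction uses a symmetry of the error function near infinity, which
produces two inequivalent, almost conformal immersions with the same boundary
values.
\end{abstract}

\section{Introduction}

In electrical impedance tomography (EIT), voltages are applied to the surface
of a body, and its conductivity is inferred from the resulting currents
\cite{Calderon}. In the plane, the complete set of such measurements
determines any conductivity with positive upper and lower bounds \cite{AP}.
Many computations proceed by descent on a least squares misfit, subject to
bounds $c_1\leq\sigma\leq c_2$. This misfit is not convex, and uniqueness
does not tell us whether descent can reach a conductivity that fits the data.

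Local convergence of iterative methods is studied in \cite{Kindermann,LR},
and a convex reformulation for finitely many unknowns is given in
\cite{Harrach}. Alberti, Petit, Poon, and Waldspurger \cite{APPW} point out
that the common belief in bad local minima lacks precise support. They prove
that there are no spurious critical points for two radial layers and two
exact measurements, and their simulations suggest the same for more layers.
Jin and Kong \cite{JinKong} extend the theorem to three layers and show that
$N\geq4$ Fourier modes need not determine $N$ layers. These landscape results
concern fixed finite dimensional families. An obstruction to descent in such
a family might disappear when the family is enlarged.

Neural methods make it natural to enlarge the family without limit. Li
\cite{Li} represents the conductivity, the potentials, and their stream
functions by constrained networks and minimizes the residual of the
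constitutive law. The main estimate \cite[Theorem~4.13]{Li} bounds the current
error of a \emph{global} minimizer by the sum of the approximation, noise, and
sampling errors. Training, on the other hand, is a local search. For convex
regression losses, increasing the width is known to lower or remove the
barriers between valleys \cite{FreemanBruna,VBB}. One may therefore hope that
wide networks allow the estimate to be reached by descent.

In this paper, we show that they do not, because the barriers are already
present in the physical misfit. A spurious valley is a part of a sublevel set
that is disconnected from the rest and on which the misfit is bounded away
from zero. Its depth is the ratio of the level to the infimum of the misfit
in the valley. All our data are exact, and the contrast $c_2/c_1>1$ may be as
close to one as desired. For a constant conductivity strictly between the
bounds and any number of experiments, we first find valleys of arbitrarily
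large depth within an explicit family of analytic voltages
(Theorem~\ref{thm:model}). We then consider any admissible true conductivity
that lies strictly between the bounds at some boundary point. For a dense
$G_\delta$ set of voltages in the class $H^{3/2}$ used in \cite{Li}, there are
infinitely many valleys, with depths tending to infinity and levels tending to
zero, all at a fixed uniform distance from the solution set
(Theorem~\ref{thm:generic}). This remains true for generic square summable
sequences of voltages, which determine the conductivity uniquely
(Corollary~\ref{cor:complete}). For one experiment on a homogeneous disc, the
conclusion fails in $H^t$ for every $t>3/2$ (Corollary~\ref{cor:sharp}).
Finally, a sufficiently deep valley traps descent for all sufficiently rich
network classes (Theorem~\ref{thm:neural}). We know of no earlier published
example of a spurious valley for exact EIT data in the full class of
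conductivities with given bounds.

The obstruction is topological. A potential and its stream function form a
quasiregular map \cite{AN,AIM}, and the measurement prescribes the boundary
curve of this map. Milnor observed that a plane curve can bound inequivalent
immersed discs, and Blank classified such discs; see \cite{Poenaru}. We need
two discs whose conformal structures are almost the same, and we obtain them
from the primitive of $e^{\lambda z^2}$. The same quadratic phase appears, for
a different purpose, in Bukhgeim's uniqueness proof \cite{Bukhgeim}. The second
disc defines an anisotropic conductivity, which we approximate by scalar
laminates as in the relaxation method of Kohn and Vogelius \cite{KV87}. To
treat general conductivities, we concentrate this example at a boundary point,
a device familiar from boundary determination \cite{KV84}. The perturbation
must be very weak to be small in $H^{3/2}$. A unique continuation estimate
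shows that the much stronger background field still cannot remove the barrier.

Section~\ref{sec:setting} introduces the misfit and its valleys. We construct
the explicit example in Section~\ref{sec:model} and treat generic voltages in
Section~\ref{sec:generic}. The consequences for neural training are derived in
Section~\ref{sec:neural}, and Section~\ref{sec:conclusion} discusses what
remains open. Three technical results are proved in the appendix.

\section{The inverse problem and its valleys}
\label{sec:setting}

In this section, we recall the setting of \cite{Li}, rewrite the current
residual in a conformally invariant form, and define valleys.

We identify $\R^2$ with $\CC$ and denote the unit disc by $\D$. The norm in
$L^2(G)$ is written $\|\cdot\|_G$, and the subscript is dropped when $G$ is the
whole domain. The domain $\Omega$ is bounded and simply connected. It is either
of class $C^{1,1}$ or a convex curvilinear polygon with $C^{1,1}$ edges. Fix
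$0<c_1<c_2$ and a Lipschitz true conductivity $\sigma^\dagger$ with values in
$[c_1,c_2]$. Set
\[
\B=\{\sigma\in L^\infty(\Omega):c_1\leq\sigma\leq c_2\},\qquad
\A=\{\sigma\in\B\cap C^{0,1}(\overline\Omega):
\sigma=\sigma^\dagger\text{ on }\partial\Omega\}.
\]
We give $\B$ the $L^1$ topology. The admissible class $\A$ of \cite{Li} is dense
in $\B$, by mollification and interpolation with $\sigma^\dagger$ in a thin
boundary layer. The admissible voltages form the trace space $\X$ of
$H^2(\Omega)$. It equals $H^{3/2}(\partial\Omega)$ in the $C^{1,1}$ case. For a
polygon, it consists of the continuous functions of class $H^{3/2}$ on each
edge \cite{Grisvard}.

For $\sigma\in\B$ and $f\in H^{1/2}(\partial\Omega)$, the potential and stream
function $u_\sigma(f),\psi_\sigma(f)\in H^1(\Omega)$ satisfy
\begin{equation}
\nabla^\perp\psi_\sigma(f)=\sigma\nabla u_\sigma(f)\ \text{ in }\Omega,\qquad
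u_\sigma(f)=f\ \text{ on }\partial\Omega,
\label{eq:forward}
\end{equation}
where $\nabla^\perp=(\partial_2,-\partial_1)^T$. The stream function is defined
up to a constant, and the boundary current is
$\Lambda_\sigma f=\partial_\tau\psi_\sigma(f)$. We write $u^\dagger(f)$ and
$\psi^\dagger(f)$ for the fields of $\sigma^\dagger$. They belong to
$H^2(\Omega)$ when $f\in\X$ \cite[Section~2]{Li}.

Given voltages $f_1,\ldots,f_M$ and currents $g_j=\Lambda_{\sigma^\dagger}f_j$,
the residual and solution set in \cite{Li} are
\[
\mathcal R(\sigma)=\frac1M\sum_{j=1}^M
\|\Lambda_\sigma f_j-g_j\|_{H^{-1/2}(\partial\Omega)}^2,\qquad
\mathcal M=\{\sigma\in\A:\mathcal R(\sigma)=0\}.
\]
Let $w_\sigma(f)$ be the harmonic function with the same trace as
$\psi_\sigma(f)-\psi^\dagger(f)$. We use the misfit
\begin{equation}
\E(\sigma)=\Big(\sum_{j=1}^M\|\nabla w_\sigma(f_j)\|^2\Big)^{1/2}.
\label{eq:misfit}
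\end{equation}
The tangential derivative is an isomorphism from $H^{1/2}(\partial\Omega)/\R$
onto the currents of mean zero in $H^{-1/2}(\partial\Omega)$. Hence $\E^2$ and
$M\mathcal R$ are comparable, with constants depending only on $\Omega$.

Definition \eqref{eq:misfit} requires only $\sigma^\dagger\in\B$ and
$f_j\in H^{1/2}(\partial\Omega)$. A conformal change of variables preserves
Dirichlet integrals, $H^1_0$, the relation \eqref{eq:forward}, and the topology
of $\B$. Thus $\E$ is unchanged when $\sigma$, $\sigma^\dagger$, and the
voltages are all transported by the same conformal map.

We need the energy estimate from the proof of \cite[Theorem~4.2]{Li}. Let
$u,\psi\in H^1(\Omega)$, where $u$ has trace $f$, and put
$s=\nabla^\perp\psi-\sigma\nabla u$. Then
\begin{equation}
\|\nabla(u_\sigma(f)-u)\|\leq c_1^{-1}\|s\|,\qquad
\|\nabla(\psi_\sigma(f)-\psi)\|\leq\Gamma\|s\|,\qquad \Gamma=1+\frac{c_2}{c_1}.
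\label{eq:energy}
\end{equation}
Indeed, $\nabla^\perp(\psi_\sigma(f)-\psi)=\sigma\nabla(u_\sigma(f)-u)-s$ is
orthogonal to $\nabla(u_\sigma(f)-u)$. Taking the fields of another conductivity
$\widetilde\sigma\in\B$ and using the Dirichlet principle, we obtain
\begin{equation}
\|\nabla(w_\sigma(f)-w_{\widetilde\sigma}(f))\|
\leq\Gamma\|(\sigma-\widetilde\sigma)\nabla u_{\widetilde\sigma}(f)\|.
\label{eq:perturb}
\end{equation}
By dominated convergence, the gradients of the fields and the misfit depend
continuously on $\sigma\in\B$. Moreover, $\nabla w_\sigma(f)$ is linear in $f$.
If $\E'$ is the misfit for voltages $f_j'$, then
\begin{equation}
\sup_\B|\E-\E'|\leq
C\Big(\sum_j\|f_j-f_j'\|_{H^{1/2}(\partial\Omega)}^2\Big)^{1/2},
\qquad C=C(\Omega,c_1,c_2).
\label{eq:voltage-perturb}
\end{equation}

We also use two standard results.

\begin{lemma}
\label{lem:standard}
\textup{(1)} There are $p>2$ and $C$ such that
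$\|\nabla u_\sigma(f)\|_{L^p(\Omega)}\leq C\|f\|_\X$ for all $\sigma\in\B$ and
$f\in\X$.

\textup{(2)} Let $A$ be a continuous symmetric matrix field on
$\overline\Omega$ whose eigenvalues at each point are the arithmetic and
harmonic means of two numbers in $[c_1,c_2]$. There are $\sigma_k\in\B$ such
that, whenever $u\in H^1(\Omega)$ has trace $f$ and $\diver(A\nabla u)=0$,
\[
u_{\sigma_k}(f)\rightharpoonup u\ \text{ in }H^1(\Omega),\qquad
\sigma_k\nabla u_{\sigma_k}(f)\rightharpoonup A\nabla u\ \text{ in }L^2(\Omega).
\]
\end{lemma}

Part (1) is Meyers' estimate \cite{Groger,Meyers}. Part (2) is the lamination
formula when $A$ is constant. The general case follows by piecewise constant
approximation, since $H$-convergence is local, metrizable, and weaker than
uniform convergence \cite[Chapter~1]{Allaire}. We use (1) together with the
compactness, for $p>2$, of the embedding
$W^{1,p}(\Omega)\to C(\overline\Omega)$ and of the trace map
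$W^{1,p}(\Omega)\to H^{1/2}(\partial\Omega)$.

\begin{definition}
Let $0<a<b$. An \emph{$(a,b)$-valley} of $\E$ is a set $V$ that is relatively
open and closed in $\{\sigma\in\B:\E(\sigma)<b\}$ and satisfies
$\inf_V\E=a$. We call $a$ its floor, $b$ its rim, and $b/a$ its depth.
\end{definition}

Every valley in this sense is spurious, since $\E(\sigma^\dagger)=0<a$. A valley
is open in $\B$, so its floor is also the infimum of $\E$ over $V\cap\A$. A
continuous path can leave it only by reaching the level $b$.

\section{An example with constant conductivity}
\label{sec:model}

In this section, $\sigma^\dagger\equiv\sigma_0\in(c_1,c_2)$. After a translation
and a dilation, we assume $0\in\Omega\subset\D$. Let $p_1(z)=z$, let
$p_2,\ldots,p_M$ be arbitrary entire functions, and set
\begin{equation}
E_\lambda(z)=\int_0^ze^{\lambda t^2}\,dt,\qquad
f_j^\lambda=\re(p_j\circ E_\lambda)|_{\partial\Omega},\qquad\lambda\geq0.
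\label{eq:model-voltages}
\end{equation}
For instance, $p_j(z)=z^j$ gives linearly independent voltages. The true fields
are $\re(p_j\circ E_\lambda)$ and $\sigma_0\im(p_j\circ E_\lambda)$. We denote
the misfit by $\E_\lambda$ and define
\[
F_{\sigma,\lambda}=u_\sigma(f_1^\lambda)+\frac{i}{\sigma_0}\psi_\sigma(f_1^\lambda).
\]
The additive constant is chosen so that $F_{\sigma,\lambda}-E_\lambda$ has mean
zero on $\partial\Omega$. By \eqref{eq:forward}, this map is $K$-quasiregular
with $K=c_2/c_1$, meaning that $|DF|^2\leq K\det DF$ almost everywhere in the
operator norm. Quasiregular maps are constant or open \cite{AIM}, so their
moduli obey the maximum principle.

\subsection{A second immersion with the same boundary values}

The exponential function has the period $2\pi i$. The following elementary
calculation gives a similar symmetry of $E_\lambda$ away from the origin.

\begin{lemma}
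\label{lem:symmetry}
There is $C=C(\Omega)$ such that, for all sufficiently large $\lambda$, some
smooth map $\Phi:\CC\to\CC$ satisfies
\[
|D\Phi-I|\leq\frac C\lambda,\qquad
E_\lambda\circ\Phi=E_\lambda\ \text{ on }\partial\Omega,\qquad
\int_{\partial\Omega}\Phi\,dz=-\frac{2\pi^2}{\lambda}.
\]
\end{lemma}

\begin{proof}
Put $Q(\alpha,\xi)=\int_0^\alpha e^{2\tau+\xi\tau^2}\,d\tau$. The substitution
$t=z+\tau/(\lambda z)$ gives
\begin{equation}
E_\lambda\Big(z+\frac{\alpha}{\lambda z}\Big)-E_\lambda(z)
=\frac{e^{\lambda z^2}}{\lambda z}\,Q\Big(\alpha,\frac1{\lambda z^2}\Big).
\label{eq:period}
\end{equation}
We have $Q(\pi i,0)=0$ and $\partial_\alpha Q(\pi i,0)=1$. The implicit function
theorem yields a holomorphic function $\alpha(\xi)$ near zero with
$\alpha(0)=\pi i$ and $Q(\alpha(\xi),\xi)=0$. Choose $r_0$ with
$\overline{B(0,2r_0)}\subset\Omega$ and a smooth cutoff $\zeta$ that vanishes on
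$B(0,r_0)$ and equals one outside $B(0,2r_0)$. For large $\lambda$, define
\[
\Phi(z)=z+\frac{\zeta(z)}{\lambda z}\,\alpha\Big(\frac1{\lambda z^2}\Big).
\]
The derivative bound follows by differentiation, and \eqref{eq:period} gives
the boundary identity. Outside $B(0,2r_0)$, the map has the Laurent expansion
$\Phi(z)=z+\pi i/(\lambda z)+O(z^{-3})$. This gives the integral.
\end{proof}

\begin{proposition}
\label{prop:second}
There are $\lambda_0>0$, a map $\Phi$ as in Lemma~\ref{lem:symmetry} with
$\lambda=\lambda_0$, and $\sigma_k\in\B$ such that
\[
\E_{\lambda_0}(\sigma_k)\to0,\qquad
F_{\sigma_k,\lambda_0}\to E_{\lambda_0}\circ\Phi
\quad\text{uniformly on }\overline\Omega.
\]
\end{proposition}

\begin{proof}
Set $A=\sigma_0(\det D\Phi)(D\Phi^TD\Phi)^{-1}$. Its determinant is $\sigma_0^2$,
so its eigenvalues have the form $\sigma_0\cosh t$ and $\sigma_0/\cosh t$, where
$0\leq t\leq C\lambda_0^{-1/2}$. These are the arithmetic and harmonic means of
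$\sigma_0e^{t}$ and $\sigma_0e^{-t}$. We fix $\lambda_0$ so large that both
numbers lie in $[c_1,c_2]$, and take $\sigma_k$ from
Lemma~\ref{lem:standard}(2).

Write $p_j\circ E_{\lambda_0}\circ\Phi=u_j+iv_j$. The Cauchy--Riemann equations
and the chain rule give $A\nabla u_j=\sigma_0\nabla^\perp v_j$. By
Lemma~\ref{lem:symmetry}, $u_j$ and $\sigma_0v_j$ have the same traces as the
true fields. By Lemma~\ref{lem:standard}, the fields of $\sigma_k$, with suitable
additive constants, converge weakly in $W^{1,p}(\Omega)$ to $u_j$ and
$\sigma_0v_j$. They therefore converge uniformly, and their traces converge in
$H^{1/2}(\partial\Omega)$. Both assertions follow.
\end{proof}

\subsection{The barrier}

We next separate these conductivities from the true one. Since $E_\lambda'$
never vanishes, there are $0<\eta<r<1$ such that, for $|z|\leq2$ and
$0\leq\lambda\leq\lambda_0$,
\begin{equation}
E_\lambda\text{ is injective on }B(z,r),\qquad
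B(E_\lambda(z),\eta)\subset E_\lambda(B(z,r/2)).
\label{eq:local-inverse}
\end{equation}
By Lemma~\ref{lem:standard}(1), the maps $F_{\sigma,\lambda}$ with
$(\sigma,\lambda)\in\B\times[0,\lambda_0]$ form a precompact subset of
$C(\overline\Omega)$. They depend continuously on $(\sigma,\lambda)$ in
$H^1(\Omega)$, and hence also in $C(\overline\Omega)$. If the misfit tends to
zero along a sequence of pairs, then $F_{\sigma,\lambda}-E_\lambda$ tends to zero
in $L^2(\partial\Omega)$, and by precompactness it does so uniformly on
$\partial\Omega$. We can thus fix $b>0$ such that
\begin{equation}
|F_{\sigma,\lambda}-E_\lambda|<\eta\ \text{ on }\partial\Omega
\label{eq:boundary-close}
\end{equation}
for every pair in
\[
S=\{(\sigma,\lambda)\in\B\times[0,\lambda_0]:\E_\lambda(\sigma)<b\}.
\]
A \emph{$\lambda$-lift} of $F\in C(\overline\Omega;\CC)$ is a continuous map
$\Psi:\overline\Omega\to\CC$ such that
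\[
F=E_\lambda\circ\Psi\ \text{ on }\overline\Omega,\qquad
|\Psi(z)-z|<r\ \text{ on }\partial\Omega.
\]
Let $S'$ consist of the pairs in $S$ for which $F_{\sigma,\lambda}$ has no
$\lambda$-lift.

\begin{lemma}
\label{lem:barrier}
The set $S'$ is relatively open and closed in $S$. It contains no pair with
$\lambda=0$, and it contains $(\sigma_k,\lambda_0)$ for all large $k$.
\end{lemma}

\begin{proof}
We proceed in three steps.

(1) Let $(\sigma,\lambda)\in S$, and let $\Psi$ be a $\lambda$-lift of
$F_{\sigma,\lambda}$. By \eqref{eq:local-inverse} and \eqref{eq:boundary-close},
we have the better bound $|\Psi(z)-z|<r/2$ on $\partial\Omega$. Locally, $\Psi$ is
a holomorphic function of $F_{\sigma,\lambda}$. It is therefore quasiregular,
and $|\Psi|\leq2$ by the maximum principle. Suppose that
$F'\in C(\overline\Omega;\CC)$ and $\lambda'\in[0,\lambda_0]$ satisfy
\begin{equation}
\max_{\overline\Omega}|F'-F_{\sigma,\lambda}|
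+\max_{|z|\leq2}|E_{\lambda'}-E_\lambda|<\eta.
\label{eq:near}
\end{equation}
Then $|F'(z)-E_{\lambda'}(\Psi(z))|<\eta$. By \eqref{eq:local-inverse}, the
equation $E_{\lambda'}(\Psi'(z))=F'(z)$ has a solution in $B(\Psi(z),r/2)$, which
is unique in $B(\Psi(z),r)$. This uniqueness makes $\Psi'$ continuous, and so
$\Psi'$ is a $\lambda'$-lift of $F'$.

(2) Condition \eqref{eq:near} is symmetric when applied to two pairs in $S$, and
$\eta$ does not depend on the pairs. The existence of a lift is thus a locally
constant property on $S$. For $\lambda=0$, we have $E_0(z)=z$, and
\eqref{eq:boundary-close} shows that $F_{\sigma,0}$ is its own lift.

(3) For large $k$, the pair $(\sigma_k,\lambda_0)$ lies in $S$ and satisfies
\eqref{eq:near} with $F'=E_{\lambda_0}\circ\Phi$ and $\lambda'=\lambda_0$. If it
were not in $S'$, then $F'$ would have a $\lambda_0$-lift $\Psi'$. Since
$F'=E_{\lambda_0}$ on $\partial\Omega$, local injectivity gives $\Psi'(z)=z$
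there. Locally, $\Psi'$ is a holomorphic function of $\Phi$. It is therefore
smooth up to the boundary, and $d\Phi\wedge d\Psi'=0$. Stokes' theorem now gives
\[
0=\int_\Omega d\Phi\wedge d\Psi'=\int_{\partial\Omega}\Phi\,dz
=-\frac{2\pi^2}{\lambda_0},
\]
which is a contradiction.
\end{proof}

At $\lambda=\lambda_0$, the conductivities in $S'$ fit the data arbitrarily well.
We make them spurious by decreasing $\lambda$.

\begin{theorem}
\label{thm:model}
Let $\sigma^\dagger\equiv\sigma_0$ with $c_1<\sigma_0<c_2$, and consider the
voltages \eqref{eq:model-voltages}. There are $\lambda_0,b,d>0$ with the following
property. For every $a\in(0,b/2)$, there is $\lambda\in(0,\lambda_0)$ such that
$\E_\lambda$ has an $(a,b)$-valley $V$, and
\begin{equation}
\|\sigma-\widetilde\sigma\|_{L^\infty(\Omega)}\geq d
\qquad\text{whenever }\sigma\in V,\ \widetilde\sigma\in\B,\
\E_\lambda(\widetilde\sigma)<a.
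\label{eq:model-distance}
\end{equation}
\end{theorem}

\begin{proof}
Let $V_\lambda=\{\sigma:(\sigma,\lambda)\in S'\}$. Define
$m(\lambda)=\inf_{V_\lambda}\E_\lambda$, with $m(\lambda)=b$ if $V_\lambda$ is
empty. By \eqref{eq:voltage-perturb}, there is $L$ such that
$|\E_\lambda-\E_{\lambda'}|\leq L|\lambda-\lambda'|$ on $\B$ for
$\lambda,\lambda'\in[0,\lambda_0]$. If $\sigma\in V_\lambda$ and
$\E_\lambda(\sigma)+L|\lambda-\lambda'|<b$, then the segment from
$(\sigma,\lambda)$ to $(\sigma,\lambda')$ lies in $S$. By
Lemma~\ref{lem:barrier}, it lies in $S'$. Since $m\leq b$, it follows in all
cases that
\[
m(\lambda')\leq m(\lambda)+L|\lambda-\lambda'|.
\]
Thus $m$ is continuous. Lemma~\ref{lem:barrier} and
Proposition~\ref{prop:second} give $m(0)=b$ and $m(\lambda_0)=0$. Choose $\lambda$
with $m(\lambda)=a$. Then $V=V_\lambda$ is an $(a,b)$-valley.

By \eqref{eq:perturb}, the functions $\E_\lambda$, $0\leq\lambda\leq\lambda_0$,
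have a common Lipschitz constant $C_0$ for the $L^\infty$ norm. If $\sigma\in V$
and $\E_\lambda(\widetilde\sigma)<a$, then $\widetilde\sigma\notin V$. The misfit
must reach $b$ on the segment between them, so
$C_0\|\sigma-\widetilde\sigma\|_{L^\infty}\geq b-a$. We take $d=b/(2C_0)$.
\end{proof}

\section{Generic voltages}
\label{sec:generic}

In this section, we insert a small copy of the preceding example into an
arbitrary experiment. We return to a Lipschitz true conductivity and assume
\begin{equation}
c_1<\sigma_0<c_2,\qquad\text{where }\sigma_0=\sigma^\dagger(z_0)
\text{ for some }z_0\in\partial\Omega.
\label{eq:hypothesis}
\end{equation}
By continuity, we may take $z_0$ not to be a vertex.

\subsection{Flat voltages}

We call a voltage $f\in\X$ \emph{flat} if
\begin{equation}
\|\nabla u^\dagger(f)\|_{\Omega\cap B(z_0,r)}\leq C_fr^{3/2}
\qquad\text{for all }r>0.
\label{eq:flat}
\end{equation}

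\begin{lemma}
\label{lem:flat}
The flat voltages are dense in $\X$.
\end{lemma}

The proof, given in Appendix~\ref{app:flat}, uses the fact that the $H^2$ norm
does not control the gradient at a point.

Fix a Riemann map $\chi:\Omega\to\D$ with $\chi(z_0)=1$. It extends to a
homeomorphism of the closures that is bi-Lipschitz near $z_0$
\cite[Chapter~3]{Pommerenke}. In this subsection and the next, we transport the
problem to $\D$ without changing notation. Then $\sigma^\dagger$ is continuous on
$\overline\D$, $\sigma^\dagger(1)=\sigma_0$, and \eqref{eq:flat} holds on the sets
$\D_r=\D\cap B(1,r)$.

The next lemma shows that the error for a flat voltage cannot concentrate at
the point $1$, whichever conductivity is tried.

\begin{lemma}
\label{lem:no-concentration}
Let $f$ be flat. There are $C,\alpha>0$ such that, for all $\sigma\in\B$ and
$0<r<1$,
\[
\|\nabla w_\sigma(f)\|_{\D_r}\leq C\big(r^\alpha\|\nabla w_\sigma(f)\|+r^{5/4}\big).
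\]
\end{lemma}

This lemma is proved in Appendix~\ref{app:concentration}. Meyers' estimate alone
would give a bound $Cr^\alpha$ with $\alpha<1$. We need an additive term of order
higher than $r$.

\subsection{Concentration of the example}

Apply Theorem~\ref{thm:model} on $\D$, with the constant $\sigma_0$ and one
voltage $f_*=\re E_\lambda$. Let $w^*_\gamma$ and
$\E_*(\gamma)=\|\nabla w^*_\gamma\|$ be the harmonic error and the misfit of
$\gamma\in\B$ in that problem. For $0<\delta<1/2$, set
\[
T_\delta(z)=\frac{z-(1-\delta)}{1-(1-\delta)z},\qquad\varepsilon=\delta^{9/8}.
\]
Given flat voltages $f_1,\ldots,f_M$, let $\E^\delta$ be the misfit for the true
conductivity $\sigma^\dagger$ and the voltages
\begin{equation}
f_1+\varepsilon f_*\circ T_\delta,\quad f_2,\quad\ldots,\quad f_M.
\label{eq:perturbed}
\end{equation}
On the original domain, the size of this perturbation is
\begin{equation}
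\|\varepsilon f_*\circ T_\delta\circ\chi\|_\X\leq C\varepsilon\delta^{-1}=C\delta^{1/8},
\label{eq:small}
\end{equation}
as we verify in Appendix~\ref{app:size}.

\begin{proposition}
\label{prop:concentration}
The following statements hold as $\delta\to0$.

\textup{(1)} Uniformly in $\sigma\in\B$,
\[
\E_*(\sigma\circ T_\delta^{-1})\leq2\varepsilon^{-1}\E^\delta(\sigma)+o(1).
\]

\textup{(2)} For every $\gamma\in\B$, there are $\sigma_\delta\in\B$ such that
$\sigma_\delta\circ T_\delta^{-1}\to\gamma$ in $\B$ and
$\varepsilon^{-1}\E^\delta(\sigma_\delta)\to\E_*(\gamma)$.
\end{proposition}

\begin{proof}
Put
\[
X=\nabla w_\sigma(f_1),\qquad
Y=\nabla\big(w^*_{\sigma\circ T_\delta^{-1}}\circ T_\delta\big),\qquad
Y^\dagger=\nabla\big(w^*_{\sigma^\dagger\circ T_\delta^{-1}}\circ T_\delta\big).
\]
Linearity and conformal invariance give
\begin{equation}
\nabla w_\sigma(f_1+\varepsilon f_*\circ T_\delta)=X+\varepsilon Y-\varepsilon Y^\dagger,
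\qquad\|Y\|=\E_*(\sigma\circ T_\delta^{-1}).
\label{eq:split}
\end{equation}
Since $T_\delta^{-1}\to1$ pointwise in $\D$, we have
$\sigma^\dagger\circ T_\delta^{-1}\to\sigma_0$ in $\B$. Hence $\|Y^\dagger\|\to0$.

Let $r=\delta^{19/20}$, so that $\delta=o(r)$ and $r^{5/4}=o(\varepsilon)$. For
$z\in\D\setminus\D_r$,
\[
|T_\delta(z)+1|=\frac{\delta|1+z|}{|1-(1-\delta)z|}\leq\frac{2\delta}{r-\delta}.
\]
The area of $T_\delta(\D\setminus\D_r)$ therefore tends to zero. By
Lemma~\ref{lem:standard}(1) and compactness of the trace map, the family
$\{\nabla w^*_\gamma:\gamma\in\B\}$ is precompact in $L^2(\D)$. It follows that
$\|Y\|$ is bounded and $\|Y\|_{\D\setminus\D_r}=o(1)$, uniformly in $\sigma$.

(1) Set $Z=X+\varepsilon Y$. Then $\|Z\|\leq\E^\delta(\sigma)+o(\varepsilon)$, and
Lemma~\ref{lem:no-concentration} gives
\begin{align*}
\varepsilon\|Y\|
&\leq\|Z\|+\|X\|_{\D_r}+o(\varepsilon)\\
&\leq\|Z\|+Cr^\alpha\big(\|Z\|+\varepsilon\|Y\|\big)+o(\varepsilon)
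\leq2\E^\delta(\sigma)+o(\varepsilon).
\end{align*}

(2) Let $\sigma_\delta=\gamma\circ T_\delta$ on $\D_r$ and
$\sigma_\delta=\sigma^\dagger$ elsewhere. Then $\sigma_\delta\circ T_\delta^{-1}$
differs from $\gamma$ only on a set of area $o(1)$. By \eqref{eq:perturb} and
flatness,
\[
\|\nabla w_{\sigma_\delta}(f_j)\|\leq C\|\nabla u^\dagger(f_j)\|_{\D_r}
\leq Cr^{3/2}=o(\varepsilon),\qquad j=1,\ldots,M.
\]
The assertion follows from \eqref{eq:split} and the continuity of $\E_*$.
\end{proof}

\subsection{Infinitely many valleys}

We can now prove the main result.

\begin{theorem}
\label{thm:generic}
Assume \eqref{eq:hypothesis}. There is $d=d(c_1,c_2,\sigma_0)>0$ with the
following property. For every $M\geq1$ and all $(f_1,\ldots,f_M)$ in a dense
$G_\delta$ subset of $\X^M$, the misfit $\E$ has pairwise disjoint
$(a_k,b_k)$-valleys $V_k$, $k\geq1$, such that
\[
b_k\to0,\qquad b_k/a_k\to\infty,
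\]
and $\|\sigma-\widetilde\sigma\|_{L^\infty(\Omega)}\geq d$ for all
$\sigma\in\bigcup_kV_k$ and all $\widetilde\sigma\in\B$ with
$\E(\widetilde\sigma)=0$.
\end{theorem}

\begin{proof}
Let $b$ and $d$ be the constants of Theorem~\ref{thm:model} for the disc and one
voltage. Let $\mathcal O_k$ consist of the tuples in $H^{1/2}(\partial\Omega)^M$
for which there are an $(a',b')$-valley $V$ and a number $\nu>0$ satisfying
\[
ka'<b'<1/k,\qquad
\|\sigma-\widetilde\sigma\|_{L^\infty}\geq d
\quad\text{if }\sigma\in V\text{ and }\E(\widetilde\sigma)<\nu.
\]
Suppose that another misfit satisfies $\sup_\B|\E-\E'|\leq t$, with $t$ small.
Then $V\cap\{\E'<b'-t\}$ is a valley of $\E'$ whose floor is within $t$ of $a'$.
The distance condition holds with $\nu-t$. By \eqref{eq:voltage-perturb},
$\mathcal O_k$ is therefore open.

We next show that $\mathcal O_k\cap\X^M$ is dense in $\X^M$. By
Lemma~\ref{lem:flat} and \eqref{eq:small}, it suffices to show that
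\eqref{eq:perturbed} belongs to $\mathcal O_k$ for a suitable $\lambda$ and all
small $\delta$. Fix $0<a<b/(6k)$. Choose $\lambda$ and an $(a,b)$-valley $V_*$ of
$\E_*$ as in Theorem~\ref{thm:model}. For small $\delta$, the error term in
Proposition~\ref{prop:concentration}(1) is less than $a/3$. Thus
\begin{align}
\E^\delta(\sigma)<\varepsilon b/3&\quad\Longrightarrow\quad
\E_*(\sigma\circ T_\delta^{-1})<b,\label{eq:rim}\\
\E^\delta(\sigma)<\varepsilon a/3&\quad\Longrightarrow\quad
\E_*(\sigma\circ T_\delta^{-1})<a.\label{eq:floor}
\end{align}
Set $b'=\varepsilon b/3$ and
\[
V=\{\sigma\in\B:\E^\delta(\sigma)<b',\ \sigma\circ T_\delta^{-1}\in V_*\}.
\]
By \eqref{eq:rim}, $V$ is relatively open and closed in $\{\E^\delta<b'\}$. By
\eqref{eq:floor}, $\E^\delta\geq\varepsilon a/3$ on $V$. Apply
Proposition~\ref{prop:concentration}(2) to some $\gamma\in V_*$ with
$\E_*(\gamma)<2a$. Since $V_*$ is open, we have $\sigma_\delta\in V$ and
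$\E^\delta(\sigma_\delta)<2\varepsilon a$ for small $\delta$. Hence $V$ is a valley
whose floor satisfies $ka'<2k\varepsilon a<b'$, and $b'<1/k$ for small $\delta$.
The distance condition, with $\nu=\varepsilon a/3$, follows from
\eqref{eq:floor} and \eqref{eq:model-distance}.

By Baire's theorem, $\X^M\cap\bigcap_k\mathcal O_k$ is a dense $G_\delta$ set. For
a tuple in this set, choose one valley for each $k$ and pass to a subsequence in
which each rim is lower than the preceding floor. These valleys are pairwise
disjoint.
\end{proof}

\begin{remark}
Choosing $\sigma_k\in V_k\cap\A$ gives $\mathcal R(\sigma_k)\to0$ and
$\operatorname{dist}_{C(\overline\Omega)}(\sigma_k,\mathcal M)\geq d$. Thus the
stability condition \cite[Assumption~4.3]{Li} also fails for these voltages.
\end{remark}

The valleys persist when the data determine the conductivity.

\begin{corollary}
\label{cor:complete}
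Assume \eqref{eq:hypothesis}, and define $\E$ by \eqref{eq:misfit} with
$M=\infty$. For all sequences $(f_j)$ in a dense $G_\delta$ subset of
$\ell^2(\mathbb N;\X)$, the conclusion of Theorem~\ref{thm:generic} holds and
$\sigma^\dagger$ is the only zero of $\E$ in $\B$.
\end{corollary}

\begin{proof}
By \eqref{eq:voltage-perturb}, the series converges uniformly on $\B$, and the
corresponding sets $\mathcal O_k$ are open. They are dense because finitely
supported sequences are dense. For $h\in\X$ and $l\geq1$, the sequences whose span
has distance less than $1/l$ from $h$ also form an open set. It is dense, since
a distant entry can be replaced by a small multiple of $h$. As $\X$ is separable,
a generic sequence has dense span in $\X$, and hence in
$H^{1/2}(\partial\Omega)$. Then $\E(\sigma)=0$ implies
$\Lambda_\sigma=\Lambda_{\sigma^\dagger}$, and $\sigma=\sigma^\dagger$ by
\cite{AP}.
\end{proof}

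\subsection{Sharpness of the voltage class}

Some voltages have no deep valleys. The proof is a version of Alexander's
trick of shrinking a map to a point.

\begin{proposition}
\label{prop:starlike}
Let $\sigma^\dagger\equiv\sigma_0$, and let $h$ be a bi-Lipschitz conformal map
from $\Omega$ onto a domain $G$ that is star shaped about the origin. If
$f_j=\re(\alpha_jh^{n_j})$ with $\alpha_j\in\CC$ and integers $n_j\geq1$, then
every valley of $\E$ has depth at most $\Gamma=1+c_2/c_1$.
\end{proposition}

\begin{proof}
We transport the problem to $G$, where the true fields of $f_j$ are homogeneous
of degree $n_j$. For $\sigma\in\B$ and $0<t\leq1$, let
$\sigma^{(t)}(z)=\sigma(z/t)$ in $tG$ and $\sigma^{(t)}=\sigma_0$ elsewhere.
Together with $\sigma^{(0)}=\sigma_0$, this is a continuous path in $\B$.

The functions $u=u_\sigma(f_j)$ and $\psi=\psi_\sigma(f_j)-w_\sigma(f_j)$ differ
from the true fields by elements of $H^1_0(G)$. Hence $t^{n_j}u(z/t)$ and
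$t^{n_j}\psi(z/t)$ extend from $tG$ by the true fields to functions in $H^1(G)$
with the true traces. Their constitutive residual for $\sigma^{(t)}$ has norm
$t^{n_j}\|\nabla w_\sigma(f_j)\|$. By \eqref{eq:energy} and the Dirichlet
principle,
\[
\E(\sigma^{(t)})\leq\Gamma t\,\E(\sigma).
\]
If an $(a,b)$-valley had $b>\Gamma a$, we could choose $\sigma$ in it with
$\Gamma\E(\sigma)<b$. The path would then stay in the valley and reach a zero of
$\E$, which is impossible.
\end{proof}

The proposition covers the usual trigonometric voltages on a homogeneous disc.
Thus Theorem~\ref{thm:generic} cannot hold for all voltages. It also determines
the critical regularity for one experiment.

\begin{corollary}
\label{cor:sharp}
Let $\Omega=\D$, $M=1$, and $\sigma^\dagger\equiv\sigma_0\in(c_1,c_2)$. The set of
$f\in H^t(\partial\D)$ for which $\E$ has valleys of arbitrarily large depth
contains a dense $G_\delta$ set if $1/2\leq t\leq3/2$. It is not dense if $t>3/2$.
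\end{corollary}

\begin{proof}
For $1/2\leq t\leq3/2$, the sets $\mathcal O_k\cap H^t$ are open and dense in
$H^t$ by the proof of Theorem~\ref{thm:generic}. Let $t>3/2$. Up to an irrelevant
constant, write $f=\re h$, where $h$ is holomorphic and $h(0)=0$. The
Cauchy--Schwarz inequality for the Fourier coefficients gives
$\sup_\D|h'-1|\leq C_t\|f-\cos\theta\|_{H^t}$. If this bound is less than $1/2$,
then $h$ is bi-Lipschitz and $|h(z)/z-1|<1/2$. Consequently
$\re(zh'/h)>0$, so $h(\D)$ is star shaped. Proposition~\ref{prop:starlike}
applies throughout a neighborhood of $\cos\theta$.
\end{proof}

\section{Local minimizers of the neural loss}
\label{sec:neural}

In this section, we transfer the valleys to the minimization problem of
\cite{Li}, for voltages $f_1,\ldots,f_M\in\X$. Fix $x_\star\in\partial\Omega$. Call
$W=(\sigma,u_1,\psi_1,\ldots,u_M,\psi_M)$ admissible if $\sigma\in\A$,
$u_j,\psi_j\in H^2(\Omega)$, $u_j$ has trace $f_j$, and $\psi_j(x_\star)=0$. With
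$s_j=\nabla^\perp\psi_j-\sigma\nabla u_j$ and fixed $\lambda_b,\lambda_q>0$, the
loss for exact data is
\[
\mathcal L(W)=\frac1M\sum_{j=1}^M\Big(\|s_j\|_\Omega^2
+\lambda_b\|s_j\|_{\partial\Omega}^2
+\lambda_q\|\partial_\tau\psi_j-g_j\|_{\partial\Omega}^2\Big).
\]
The neural tuples $W^\Theta$ are the admissible tuples of the form
\[
\sigma^\Theta=\operatorname{clip}_{[c_1,c_2]}(\bar\sigma+\rho_\Omega N),\quad
u_j=\bar u_j+\rho_\Omega U_j,\quad
\psi_j=\bar\psi_j+P_j-P_j(x_\star).
\]
Here $\bar\sigma,\bar u_j,\bar\psi_j$ are fixed liftings of the boundary data, and
$\rho_\Omega$ is the boundary factor of \cite[Lemma~4.5]{Li}. The functions
$N,U_j,P_j$ are outputs of networks with a bounded, nonconstant $C^2$ activation.
Their parameters $\Theta$ lie in a cube $\mathcal K_R=[-R,R]^{N_{\rm par}}$. We put
$\J(\Theta)=\mathcal L(W^\Theta)$ and use the following results of \cite{Li}.
\begin{itemize}
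\item[(N1)] We have $\E(\sigma^\Theta)^2\leq C_1\J(\Theta)$, where $C_1$ depends
only on $\Omega,c_1,c_2,M,\lambda_q$ \cite[Theorem~4.2]{Li}.
\item[(N2)] Every admissible tuple is a limit of neural tuples, uniformly for the
conductivity and in $H^2(\Omega)$ for the fields. This is stated in
\cite[Proposition~4.7]{Li} for forward fields, and the proof uses only
admissibility. One hidden layer suffices \cite{Hornik}.
\item[(N3)] The loss $\J$ and its Monte Carlo approximations are continuous on
$\mathcal K_R$. Almost surely, the latter converge uniformly to $\J$ as the
sample sizes grow \cite[Propositions~3.1 and~4.9]{Li}.
\end{itemize}

We first show that (N1) has a converse.

\begin{lemma}
\label{lem:converse}
For every $\sigma\in\A$, there are neural tuples whose conductivities converge
uniformly to $\sigma$ and whose losses converge to $\E(\sigma)^2/M$.
\end{lemma}

\begin{proof}
Normalize the true stream functions to vanish at $x_\star$. The fields
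$u_\sigma(f_j)$ and $\psi_\sigma(f_j)-w_\sigma(f_j)$ have the constitutive residual
$-\nabla^\perp w_\sigma(f_j)$. They differ from the true fields by elements of
$H_0^1(\Omega)$. Approximating these differences in $H^1(\Omega)$ by functions in
$C_c^\infty(\Omega)$, we obtain admissible tuples whose fields equal the true ones
near $\partial\Omega$. Since $\sigma=\sigma^\dagger$ on $\partial\Omega$, both
boundary terms of the loss vanish. The interior term tends to $\E(\sigma)^2/M$.
By the trace theorem, $\mathcal L$ is continuous under the convergence in (N2).
A diagonal choice completes the proof.
\end{proof}

\begin{theorem}
\label{thm:neural}
Let $V$ be an $(a,b)$-valley of $\E$ with $b/a>2\sqrt{C_1}$. There is a neural
tuple $W_0$ with the following property. Take any architectures and any $R$ such
that $W_0=W^{\Theta_0}$ for some $\Theta_0\in\mathcal K_R$. Let $\widetilde\J$ be
any continuous function on $\mathcal K_R$ with $|\widetilde\J-\J|\leq a^2$.

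\textup{(1)} The function $\widetilde\J$ has a local minimizer on $\mathcal K_R$
whose conductivity lies in $V$.

\textup{(2)} Along any continuous path from $\Theta_0$ on which
$\widetilde\J<b^2/C_1-a^2$, the conductivity stays in $V$. This includes every
path on which $\widetilde\J$ does not increase.
\end{theorem}

\begin{proof}
Since $V$ is open and $\A$ is dense in $\B$, Lemma~\ref{lem:converse} gives $W_0$
with conductivity in $V$ and $\mathcal L(W_0)<2a^2$. The map
$\Theta\mapsto\sigma^\Theta$ is continuous, so
$U=\{\Theta\in\mathcal K_R:\sigma^\Theta\in V\}$ is relatively open. If
$\Theta\in\overline U\setminus U$, then $\sigma^\Theta\in\overline V\setminus V$,
and hence $\E(\sigma^\Theta)\geq b$. By (N1),
\[
\widetilde\J(\Theta)\geq b^2/C_1-a^2>3a^2>\widetilde\J(\Theta_0).
\]
The minimum of $\widetilde\J$ on the compact set $\overline U$ is therefore
attained in $U$, which proves (1). A path leaving $U$ must meet
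$\overline U\setminus U$, which proves (2).
\end{proof}

\begin{corollary}
Take the voltages of Theorem~\ref{thm:model} with $a$ sufficiently small, or any
of the generic voltages of Theorem~\ref{thm:generic}. Use networks with one hidden
layer of width $n$ and $R=n$, and use Monte Carlo sample sizes for which the
uniform sampling errors tend to zero almost surely. Then the approximation errors
$\min_{\mathcal K_n}\J$ tend to zero. Nevertheless, almost surely, the sampled
losses have local minimizers whose conductivities $\widehat\sigma_n$ satisfy
\[
\liminf_{n\to\infty}\mathcal R(\widehat\sigma_n)>0,\qquad
\liminf_{n\to\infty}
\operatorname{dist}_{C(\overline\Omega)}(\widehat\sigma_n,\mathcal M)\geq d.
\]
\end{corollary}

\begin{proof}
Such sample sizes exist by (N3) and the Borel--Cantelli lemma. Adding neurons with
zero output weights shows that the classes are nested and exhaust all networks
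with one hidden layer. Lemma~\ref{lem:converse} with $\sigma=\sigma^\dagger$ gives
the first assertion. For the second, fix one of the valleys in the respective
theorem with depth greater than $2\sqrt{C_1}$. Choose $W_0$ with one hidden layer.
Then Theorem~\ref{thm:neural} applies to the sampled loss for all large $n$.
\end{proof}

Since there is no noise, all three error terms in \cite[Theorem~4.13]{Li} vanish
in the limit. The current estimate in that theorem thus becomes false when global
minimizers are replaced by local ones.

\section{Concluding remarks}
\label{sec:conclusion}

We have shown that planar EIT with conductivity bounds has spurious valleys for
exact data, at every contrast and for any number of experiments. They belong to
the physical misfit, so enlarging the networks does not remove them. Under
\eqref{eq:hypothesis}, they occur for generic voltages in the class of \cite{Li}.
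For one experiment on a homogeneous disc, no smoother class $H^t$ has this
property.

These results are consistent with the estimates for global minimizers and with
the accurate computations in \cite{Li}. The valleys of
Theorem~\ref{thm:generic} lie at small values of the misfit, and we have not
estimated how often a training algorithm enters one. We also do not decide
whether the four particular voltages used in \cite{Li} produce valleys. The bounds
$c_1,c_2$ are fixed in our argument, and a given valley may cease to be spurious
when they are relaxed. It would be interesting to find the critical Sobolev
exponent for two or more experiments, and to learn whether a similar obstruction
exists in three dimensions, where there is no scalar stream function.

\appendix

\section{Estimates near the boundary point}

This appendix contains the proofs of Lemma~\ref{lem:flat},
Lemma~\ref{lem:no-concentration}, and \eqref{eq:small}.

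\subsection{Density of flat voltages}
\label{app:flat}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $B$ be a small disc about $z_0$. The local $W^{2,4}$ theory up to a $C^{1,1}$
boundary \cite[Chapter~9]{GT}, the energy estimate, and the Sobolev embedding give
\begin{equation}
\|y\|_{C^{1,1/2}(\overline\Omega\cap B)}
\leq C\|\diver(\sigma^\dagger\nabla y)\|_{L^4(\Omega)}
\label{eq:W24}
\end{equation}
for $y\in H^2(\Omega)\cap H^1_0(\Omega)$ whenever the right side is finite. Let
$\X_0\subset\X$ be the dense subspace of traces of functions smooth near
$\overline\Omega$. For $f\in\X_0$, the gradient of $u^\dagger(f)$ is H\"older
continuous with exponent $1/2$ near $z_0$. Thus the linear map
$\ell(f)=\nabla u^\dagger(f)(z_0)$ is defined on $\X_0$, and its kernel consists of
flat voltages.

If this kernel were not dense, a nonzero continuous functional on $\X$ would
vanish on it. Then $\xi\cdot\ell$ would be bounded for some unit vector $\xi$. To
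exclude this, choose coordinates in which $z_0=0$ and the outer normal points
along the negative real axis. Let $\zeta$ be a smooth cutoff with small support
that equals one near zero. Regarding $\xi$ as a complex number, set
\[
v_t(z)=\zeta(z)\re\big(\bar\xi\,(z+t)\log(z+t)\big),\qquad 0<t<1/2.
\]
On $\overline\Omega\cap\operatorname{supp}\zeta$, the principal logarithm is
defined and $|z+t|\geq c(|z|+t)$. Hence
\[
\|v_t\|_{H^2(\Omega)}\leq C|\log t|^{1/2},\qquad\xi\cdot\nabla v_t(0)=1+\log t.
\]
Both $\Delta v_t$ and $\nabla v_t$ are bounded in $L^4(\Omega)$ uniformly in $t$.
The same holds for $\diver(\sigma^\dagger\nabla v_t)$, because $\sigma^\dagger$ is
Lipschitz. Let $f_t$ be the trace of $v_t$. Applying \eqref{eq:W24} to
$u^\dagger(f_t)-v_t$, we find $|\xi\cdot\ell(f_t)|\geq|\log t|-C$, whereas
$\|f_t\|_\X\leq C|\log t|^{1/2}$. Thus $\xi\cdot\ell$ is unbounded.
\end{proof}

\subsection{Absence of concentration}
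\label{app:concentration}

We need two estimates. The first uses only Dirichlet data and follows from
Widman's hole filling argument \cite{Widman}. The second uses both components of
the boundary values of a quasiregular map and gives decay of any order.

\begin{lemma}
\label{lem:hole}
There are $C,\beta>0$, depending only on $c_2/c_1$, with the following property.
If $\sigma\in\B$, $y,v\in H^1(\D)$, $\diver(\sigma\nabla y)=0$, and
$y-v\in H^1_0(\D)$, then
\[
\|\nabla y\|_{\D_\rho}\leq
C\big((\rho/R)^\beta\|\nabla y\|_{\D_R}+\|\nabla v\|_{\D_R}\big),
\qquad0<\rho\leq R\leq1.
\]
\end{lemma}

\begin{proof}
Put $I(\rho)=\|\nabla y\|_{\D_\rho}^2$, and let $2\rho\leq R$. Test the equation
with $\zeta^2(y-v)$, where $\zeta$ is a standard cutoff between $B(1,\rho)$ and
$B(1,2\rho)$. Poincar\'e's inequality along circular arcs centered at $1$ bounds
$\rho^{-1}(y-v)$ by $\nabla(y-v)$ in $L^2(\D_{2\rho}\setminus\D_\rho)$. We obtain
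\[
I(\rho)\leq C\big(I(2\rho)-I(\rho)\big)+C\|\nabla v\|_{\D_R}^2.
\]
Hence $I(\rho)\leq\frac{C}{C+1}I(2\rho)+\|\nabla v\|_{\D_R}^2$, and iteration gives
the result.
\end{proof}

\begin{lemma}
\label{lem:continuation}
Let $F,v\in H^1(\D;\CC)$, where $F$ is $K$-quasiregular and $F-v\in H_0^1(\D;\CC)$.
For every $N\geq1$, there is $C=C(K,N)$ such that
\[
\|\nabla F\|_{\D_\rho}\leq
C\big(\|\nabla v\|_{\D_R}+(\rho/R)^N\|\nabla v\|\big),\qquad0<\rho\leq R\leq1.
\]
\end{lemma}

\begin{proof}
By the Sto\"ilow factorization \cite[Chapter~5]{AIM}, $F=h\circ\phi$, where $h$ is
holomorphic and $\phi$ is a $K$-quasiconformal homeomorphism of $\D$ fixing $0$ and
$1$. Its reflection extension to $\CC$ is quasisymmetric \cite[Chapter~3]{AIM}.
With $\rho'=\sup_{\D_\rho}|\phi-1|$, this gives
\[
\rho'\leq C(\rho/R)^{1/K}|\phi(z)-1|\qquad\text{for }z\in\D\setminus\D_R.
\]
Choose an integer $k\geq KN$ and define the holomorphic weight
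\[
q(z)=\Big(\frac{\rho'}{1+\rho'-z}\Big)^k.
\]
On $\D$, we have $|1+\rho'-z|\geq\max\{\rho',|1-z|\}$. Therefore
\begin{equation}
|q\circ\phi|\leq1\ \text{ on }\D,\quad
|q\circ\phi|\geq2^{-k}\ \text{ on }\D_\rho,\quad
|q\circ\phi|\leq C(\rho/R)^N\ \text{ on }\D\setminus\D_R.
\label{eq:weight}
\end{equation}
Let $\widetilde v=v\circ\phi^{-1}$ and $y=h-\widetilde v\in H_0^1(\D;\CC)$. Since
$qy$ has zero trace, integration by parts gives
\[
\|\nabla(qy)\|=2\|\bar\partial(qy)\|=2\|q\,\bar\partial\widetilde v\|.
\]
We also have $|q'|\leq k|q|/(1-|z|)$, so Hardy's inequality gives
$\|q'y\|\leq2k\|\nabla(qy)\|$. It follows that
$\|q\nabla h\|\leq C\|q\nabla\widetilde v\|$. A $K$-quasiconformal change of
variables alters a weighted Dirichlet integral by a factor of at most $K$. Hence
\[
\|(q\circ\phi)\nabla F\|\leq C\|(q\circ\phi)\nabla v\|,
\]
and \eqref{eq:weight} completes the proof.
\end{proof}

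\begin{proof}[Proof of Lemma~\ref{lem:no-concentration}]
We omit the argument $f$ and write $e=\|\nabla w_\sigma\|$. Constants may depend
on $f$, but not on $\sigma$ or $r$. Set $r_j=r^{1-j/18}$ for $j=1,2,3$. The ratio
of any two consecutive radii among $r<r_1<r_2<r_3$ is $\theta=r^{1/18}$. Flatness
gives
\begin{equation}
\|\nabla u^\dagger\|_{\D_{r_3}}+\|\nabla\psi^\dagger\|_{\D_{r_3}}
\leq Cr_3^{3/2}=Cr^{5/4}.
\label{eq:true-small}
\end{equation}
The quasiregular map $F=u_\sigma+i\psi_\sigma/\sigma_0$ has the same trace as
$v=u^\dagger+i(\psi^\dagger+w_\sigma)/\sigma_0$, and $\|\nabla v\|\leq C$. Since
$\theta^{23}\leq r^{5/4}$, Lemma~\ref{lem:continuation} with $N=23$ yields
\[
\|\nabla u_\sigma\|_{\D_{r_2}}\leq C(e+r^{5/4}).
\]
Lemma~\ref{lem:hole}, with $y=u_\sigma$ and $v=u^\dagger$, improves this to
\[
\|\nabla u_\sigma\|_{\D_{r_1}}\leq C(\theta^\beta e+r^{5/4}).
\]
By \eqref{eq:forward} and \eqref{eq:true-small}, the same bound holds for
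$\|\nabla(\psi_\sigma-\psi^\dagger)\|_{\D_{r_1}}$. Finally, we apply
Lemma~\ref{lem:hole} with a constant conductivity, $y=w_\sigma$, and
$v=\psi_\sigma-\psi^\dagger$. This gives
$\|\nabla w_\sigma\|_{\D_r}\leq C(\theta^\beta e+r^{5/4})$, which is the assertion
with $\alpha=\beta/18$.
\end{proof}

\subsection{Size of the perturbation}
\label{app:size}

\begin{proof}[Proof of \eqref{eq:small}]
We first note that $\chi\in H^2(\Omega)$. Indeed, $\chi(z)=(z-z_1)e^{q(z)}$, where
$\chi(z_1)=0$ and $q$ is holomorphic with $\re q=-\log|z-z_1|$ on
$\partial\Omega$. Elliptic regularity on the two domain classes \cite{Grisvard}
and the Cauchy--Riemann equations give $q\in H^2(\Omega)$, and $H^2(\Omega)$ is a
Banach algebra.

The function $H=E_\lambda\circ T_\delta$ is bounded on $\D$ uniformly in $\delta$,
and differentiation gives
\[
|H'(z)|\leq\frac{C\delta}{(\delta+|1-z|)^2},\qquad
|H''(z)|\leq\frac{C\delta}{(\delta+|1-z|)^3}.
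\]
Thus $\sup_\D|H'|+\|H''\|_\D\leq C/\delta$. We have
\[
(H\circ\chi)''=(H''\circ\chi)(\chi')^2+(H'\circ\chi)\chi''.
\]
The second term has $L^2(\Omega)$ norm at most $C/\delta$. In a fixed neighborhood
of $z_0$, $\chi'$ is bounded, and a change of variables gives the same bound for
the first term. Outside that neighborhood, $H''\circ\chi$ is uniformly bounded and
$\chi'\in L^4(\Omega)$. The terms of lower order are also bounded by $C/\delta$.
Hence $\|H\circ\chi\|_{H^2(\Omega)}\leq C/\delta$, and taking the trace of the real
part proves \eqref{eq:small}.
\end{proof}

\end{document}
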